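# The Complexity of Finding Normal Solutions of Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many operator values are needed to approximate the solution of a monotone Lipschitz variational inequality that is nearest to a given point, under an error bound with a general modulus. For a linear error bound with condition number $\kappa$, relative accuracy $\varepsilon$ costs about $\kappa/\varepsilon^2$ values, although some solution can be found at a linear rate. The regularized operator extrapolation algorithm attains this order without knowing the error bound, and no randomized method does better. Convex-concave saddle point problems are strictly easier: their deterministic complexity is $\kappa/\varepsilon$, up to one logarithm. For convex minimization it is $\sqrt\kappa/\varepsilon$. With random noise in the operator values, the leading term is of order $\kappa^2/\varepsilon^6$ in all three classes.

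**Keywords**

variational inequality, normal solution, saddle point problem, operator extrapolation method, Halpern method, error bound, oracle complexity

## 1. Introduction

A monotone variational inequality often has many solutions. The extragradient method [2] and the operator extrapolation method [3, 4] converge weakly to one of them, with no control over which. Iterative regularization [5] and the Halpern scheme [6] give strong convergence to the *normal solution*, the one nearest to a prescribed point. Semenov and Kharkov [1] obtained such convergence with one operator value and one projection per step. Their theorem gives no rate. This article asks how fast their algorithm reaches the normal solution, and whether any other method can be faster.

A rate requires an assumption, and the usual one is an error bound. Under a linear error bound, classical methods converge linearly to some solution [7]. The known guarantees for a selected solution are much slower. Barros, Behling, Guigues and Santos [8] proved polynomial rates in norm for Halpern iterations in best approximation problems with Hölder error bounds, with $n^{-1/2}$ in the linear case. Samadi and Yousefian [9] obtained rates for regularized extragradient methods in two-level variational inequalities. For convex minimization, Chen, Shi, Jiang and Wang [10] analyzed accelerated penalty methods under Hölder error bounds. Our upper bound for that class has the exponent of their strongly convex case.

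These are guarantees for particular methods. The lower bounds of [11] for bilevel minimization do not assume an error bound. Those of [12] concern the residual, for which saddle point problems and general monotone equations have the same order of complexity. We know of no earlier lower bound showing that the slow rates are unavoidable under an error bound.

In this article matching upper and lower bounds are proved for a general modulus. For the Hölder bound $\operatorname{dist}(x,S)\le c\,(\text{residual})^\gamma$, where $0<\gamma\le1$ and $c$ is large enough, the best possible error after $n$ operator values has the following order.

| Problem | Error | Case $\gamma=1$ |
|---|---|---|
| Monotone variational inequality | $n^{-\gamma/2}$ | $n^{-1/2}$ |
| Saddle point problem (deterministic methods, up to a logarithm) | $n^{-\gamma/(2-\gamma)}$ | $n^{-1}$ |
| Convex minimization | $n^{-\gamma}$ | $n^{-1}$ |
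| Any of these, with noise of fixed variance | $n^{-\gamma/(4+2\gamma)}$ | $n^{-1/6}$ |

The algorithm of [1] attains the first and last rows. For the second row we construct a method that regularizes the two players with different weights and different anchors.

## 2. Preliminaries and problem statement

Let $C$ be a closed convex subset of a real Hilbert space $H$. We study the problem

$$\text{find } x\in C:\quad \langle Ax,x'-x\rangle\ge0\quad\forall x'\in C. \tag{1}$$

Let $S$ be its solution set, $P_K$ the metric projection onto a set $K$, and $N_C$ the normal cone of $C$. Put

$$d(x)=\operatorname{dist}(x,S),\qquad \rho(x)=\operatorname{dist}\big(0,Ax+N_C(x)\big).$$

For $C=H$ we have $\rho(x)=\|Ax\|$. A point $y\in H$ is given, and the goal is to approximate $z=P_Sy$. The assumptions are:

- $A$ is monotone and $L$-Lipschitz on $C$;
- $S\ne\varnothing$ and $d(y)\le R$;
- the following error bound holds:

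$$\rho(x)\ge\varphi(d(x))\qquad\text{for all }x\in C\text{ with }0<d(x)\le3R. \tag{2}$$

Here $\varphi$ is any function on $(0,3R]$ such that $\varphi(s)/s$ is nondecreasing and $0<\varphi(s)\le Ls/120$. The last inequality can always be arranged by decreasing $\varphi$.

We distinguish two subclasses.

- In a *minimization problem*, $A=\nabla f$ with $f$ convex.
- In a *saddle point problem*, $H=H_1\times H_2$, $C=C_1\times C_2$ and $A=(\nabla_1\Phi,-\nabla_2\Phi)$ with $\Phi$ convex-concave. Then $S=S_1\times S_2$, so $z=(z^1,z^2)$ with $z^i=P_{S_i}y^i$.

A method knows $C,y,L,R,\varphi$ and a noise level $\sigma\ge0$. It learns about $A$ only through oracle calls. A call at $x\in C$ returns $Ax+\zeta$, where, conditionally on the past, $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le\sigma^2$. The queries and the output of a randomized method are arbitrary measurable functions of the earlier answers and of a random seed.

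Fix an accuracy $0<\varepsilon\le R/2$ and define

$$T=\frac R\varepsilon,\qquad \delta=\frac{\varepsilon^2}R,\qquad \nu=\frac{\varphi(\delta)}\delta,\qquad \kappa=\frac L\nu,\qquad \mu=\frac\nu{T^2},\qquad N_\sigma=\frac{\sigma^2}{\mu^2\varepsilon^2}=\Big(\frac\sigma{LR}\Big)^2\kappa^2T^6 .$$

Thus $\kappa$ is the condition number at distance $\delta$ from $S$. Since $\varphi(s)\ge\nu s$ for $s\ge\delta$, condition (2) gives

$$d(x)\le\max\{\delta,\rho(x)/\nu\}\qquad\text{if }x\in C,\ d(x)\le3R. \tag{3}$$

For $a\in H$ and $\eta>0$, let $J_\eta a$ be the unique point of $C$ with

$$\langle AJ_\eta a+\eta(J_\eta a-a),\,x-J_\eta a\rangle\ge0\quad\forall x\in C. \tag{4}$$

For its existence, and for the standard facts about projections and Moreau envelopes used below, see [13]. By monotonicity,

$$\langle J_\eta a-a,\,J_\eta a-x^*\rangle\le0\quad\forall x^*\in S. \tag{5}$$

From (5) with $x^*=P_Sa$, and from (4),

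$$d(J_\eta a)^2+\|J_\eta a-a\|^2\le d(a)^2,\qquad \rho(J_\eta a)\le\eta\|J_\eta a-a\|. \tag{6}$$

Put $z_\eta=J_\eta y$, $z_0=z$ and $\Delta(\eta)=\|z-y\|^2-\|z_\eta-y\|^2$.

**Lemma 1.** If $\eta>\eta'\ge0$, then

$$\|z_\eta-z_{\eta'}\|^2\le\frac{\eta-\eta'}{\eta+\eta'}\big(\Delta(\eta)-\Delta(\eta')\big).$$

In particular, $\Delta$ is nondecreasing and $\|z_\eta-z\|^2\le\Delta(\eta)$.

**Proof.** Let $a=z_\eta-y$ and $b=z_{\eta'}-y$. Add the inequalities (4) for the two points and use monotonicity. This gives

$$0\ge2\langle\eta a-\eta'b,a-b\rangle=(\eta+\eta')\|a-b\|^2+(\eta-\eta')(\|a\|^2-\|b\|^2).\qquad■$$

**Lemma 2.** Under (2), $\Delta(\eta)\le2\varepsilon^2\max\{1,\eta/\mu\}$.

**Proof.** By (6), $d(z_\eta)\le R$, $\|z_\eta-y\|\le R$ and $\rho(z_\eta)\le\eta R$. Also $\|z-y\|=d(y)\le\|z_\eta-y\|+d(z_\eta)$, so $\Delta(\eta)\le2R\,d(z_\eta)$. It remains to apply (3). ■

## 3. Regularized algorithms

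The first algorithm is that of [1], with a constant step. We write $g_n=Ax_n+\zeta_n$ for the oracle answer at $x_n$.

**Algorithm 1. Regularized operator extrapolation.**

**Initialization.** Choose $\lambda>0$ with $q=2\lambda L<1$, and numbers $\alpha_n\in(0,1-q]$. Put $x_0=x_1=P_Cy$.

**Iterations.** For $n\ge1$,

$$x_{n+1}=P_C\big(\alpha_ny+(1-\alpha_n)x_n-\lambda g_n-(1-\alpha_n)\lambda(g_n-g_{n-1})\big).$$

The second algorithm follows the regularization path with Nesterov's accelerated method, in the form given in [14].

**Algorithm 2. Accelerated continuation.**

**Initialization.** The data are an anchor $y$, a closed convex set $D$, and a convex function $f$ whose gradient is $\Lambda$-Lipschitz on $D$, with $\Lambda\ge\nu$. Let $j_0$ be the largest integer with $2^{j_0}\varepsilon\le R/2$. The current point is $P_Dy$.

**Iterations.** For $j=j_0,j_0-1,\dots,0$, put $\eta=4^j\mu$ and $F=f+\frac\eta2\|\cdot-y\|^2$. Let $u_0=v_0$ be the current point and $k=\lceil68\sqrt{\Lambda/\eta}\,\rceil$. For $i=1,\dots,k$ compute

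$$w_i=\frac{(i-1)u_{i-1}+2v_{i-1}}{i+1},\qquad v_i=P_D\Big(v_{i-1}-\frac i{4\Lambda}\nabla F(w_i)\Big),\qquad u_i=\frac{(i-1)u_{i-1}+2v_i}{i+1}.$$

Take $u_k$ as the new current point.

The third algorithm is for saddle point problems. Because $S$ is a product, the second player may be anchored at any of its optimal strategies while we search for $z^1$. Such an anchor is cheap to approximate, and it can carry the large weight $\nu$ in place of $\mu$.

For $\bar w\in H_2$ and $u\in H_1$ define

$$f_{\bar w}(u)=\min_{x\in C_1}\max_{w\in C_2}\Big\{\Phi(x,w)+\frac\nu2\|x-u\|^2-\frac\nu2\|w-\bar w\|^2\Big\}.$$

This is the Moreau envelope of a proper closed convex function, and the saddle point of the expression in braces is $J_\nu(u,\bar w)$. Hence $f_{\bar w}$ is convex and has the $\nu$-Lipschitz gradient

$$\nabla f_{\bar w}(u)=\nu(u-x),\qquad (x,w)=J_\nu(u,\bar w). \tag{7}$$

**Algorithm 3. Asymmetric regularization.**

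**Initialization.** Put $a_0=y$. Each value $J_\nu a$ below is computed to accuracy $R/(16T^4)$ by Algorithm 1 with anchor $a$, $\lambda=1/(4L)$ and $\alpha_n\equiv\lambda\nu$.

**Iterations.**

1. Compute $a_{i+1}\approx J_\nu a_i$, and stop at the first index $i$ with $0.96^iR\le2\delta$. Denote $a_i$ by $(\bar u,\bar w)$.
2. Approximate $z^1$ by Algorithm 2 with $f=f_{\bar w}$, $\Lambda=\nu$, anchor $y^1$ and $D=\{u:\|u-y^1\|\le2R\}$.
3. Approximate $z^2$ in the same way, exchanging the players and using $\bar u$.

**Remark 1.** Accelerated proximal outer loops are a known tool for minimax problems with unequal strong convexity constants [15]. The point of Algorithm 3 is that the search for the normal solution reduces to such a problem. This is shown in Lemma 5.

## 4. Main inequalities

For Algorithm 1 put

$$p_n=\lambda(Ax_n-g_{n-1}),\qquad v_n=x_n-p_n,\qquad \xi_n(w)=\|v_n-w\|^2+\|p_n\|^2,\qquad \omega=\frac{4\lambda^2\sigma^2}{1-q}.$$

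As is usual in iterative regularization [5], we compare the iterates with a moving point of the regularization path.

**Lemma 3.** For $w=z_{\alpha_n/\lambda}$,

$$\mathbb E\,\xi_{n+1}(w)\le(1-\alpha_n)\,\mathbb E\,\xi_n(w)+\omega .$$

**Proof.** Write $\alpha=\alpha_n$ and $\tilde v=v_n-\lambda\zeta_n=x_n-\lambda(g_n-g_{n-1})$. The projection step gives

$$\langle x_{n+1}-\alpha y-(1-\alpha)\tilde v+\lambda g_n,\ x_{n+1}-w\rangle\le0 .$$

By (4) and monotonicity, $\langle\lambda Ax_{n+1}+\alpha(w-y),x_{n+1}-w\rangle\ge0$. Subtracting, we get

$$\langle v_{n+1}-w,x_{n+1}-w\rangle\le(1-\alpha)\langle\tilde v-w,x_{n+1}-w\rangle .$$

Apply $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ on both sides and discard $\alpha\|x_{n+1}-w\|^2$ on the left:

$$\|v_{n+1}-w\|^2-\|p_{n+1}\|^2\le(1-\alpha)\big(\|\tilde v-w\|^2-\|x_{n+1}-\tilde v\|^2\big).$$

Let $r=\|x_{n+1}-x_n\|$. Then $\|x_{n+1}-\tilde v\|^2\ge\frac12r^2-\|p_n+\lambda\zeta_n\|^2$. Moreover $\|p_{n+1}\|\le\frac q2r+\lambda\|\zeta_n\|$, so convexity of the square gives

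$$2\|p_{n+1}\|^2\le\frac q2r^2+\frac{2\lambda^2}{1-q}\|\zeta_n\|^2 .$$

Since $q\le1-\alpha$, the terms with $r^2$ can be dropped:

$$\xi_{n+1}(w)\le(1-\alpha)\big(\|v_n-w-\lambda\zeta_n\|^2+\|p_n+\lambda\zeta_n\|^2\big)+\frac{2\lambda^2}{1-q}\|\zeta_n\|^2 .$$

The vectors $v_n$ and $p_n$ are determined before $\zeta_n$ is drawn. Taking expectations finishes the proof. ■

For $\sigma=0$ we have $p_1=0$. Thus Lemma 3 and (6) show that the inner iterations of Algorithm 3 satisfy

$$\|x_{n+1}-J_\nu a\|^2\le2\Big(1-\frac1{4\kappa}\Big)^n d(a)^2. \tag{8}$$

The next lemma allows gradient errors of the kind considered in [16].

**Lemma 4.** In Algorithm 2, let $z\in D$ satisfy $\|z-y\|\le R$. Suppose that the minimizers $u^\eta$ of $f+\frac\eta2\|\cdot-y\|^2$ on $D$ satisfy

$$\|u^\eta-z\|\le5R\sqrt{\eta/\nu}\qquad(\mu\le\eta\le\nu/2). \tag{9}$$

Suppose also that the error $e$ of each computed gradient satisfies $\langle e,a-b\rangle\le\mu\varepsilon^2/4$ for all $a,b\in D$. Then the algorithm uses at most $138\sqrt{\Lambda/\mu}$ gradients and ends within $6\varepsilon$ of $z$.

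**Proof.** Consider stage $j$, and put $\varepsilon_j=2^j\varepsilon=R\sqrt{\eta/\nu}$. We have $\eta\le\nu/4$, so $\nabla F$ is $2\Lambda$-Lipschitz. Let $a_i=i/(4\Lambda)$ and $\Gamma_i=i(i+1)/(8\Lambda)$. Then $\Gamma_i=\Gamma_{i-1}+a_i$ and $2\Lambda a_i^2\le\Gamma_i$. The descent inequality at $w_i$ and convexity give

$$\Gamma_iF(u_i)\le\Gamma_{i-1}F(u_{i-1})+a_iF(u^\eta)+a_i\langle\nabla F(w_i),v_i-u^\eta\rangle+\tfrac12\|v_i-v_{i-1}\|^2 .$$

By the projection inequality, the sum of the last two terms is at most

$$\tfrac12\|v_{i-1}-u^\eta\|^2-\tfrac12\|v_i-u^\eta\|^2+a_i\mu\varepsilon^2/4 .$$

Summing over $i$ and using the strong convexity of $F$, we obtain

$$\|u_k-u^\eta\|^2\le\frac{8\Lambda}{\eta k^2}\|u_0-u^\eta\|^2+\frac{\varepsilon^2}2 .$$

Suppose that $\|u_0-z\|\le12\varepsilon_j$. This holds at the first stage, because $\varepsilon_{j_0}>R/4$. Then $\|u_0-u^\eta\|\le17\varepsilon_j$, and the choice of $k$ gives $\|u_k-u^\eta\|\le\varepsilon_j$. Hence $\|u_k-z\|\le6\varepsilon_j$, which is the hypothesis for the next stage. The number of gradients is at most $\sum_{j\ge0}69\cdot2^{-j}\sqrt{\Lambda/\mu}$. ■

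**Lemma 5.** Consider a saddle point problem satisfying (2), and let $\operatorname{dist}(\bar w,S_2)\le2\delta$. For $\mu\le\eta\le\nu/2$, the minimizer $u$ of $f_{\bar w}+\frac\eta2\|\cdot-y^1\|^2$ on $H_1$ satisfies

$$\|u-y^1\|\le2R,\qquad\|u-z^1\|\le5R\sqrt{\eta/\nu}.$$

**Proof.** Put $\theta=\eta/\nu\le\frac12$ and $\ell=\theta R\ge\delta$. Let $(x,w)=J_\nu(u,\bar w)$, $r=\|w-\bar w\|$ and $s=d((x,w))$. By (7), $u-x=\theta(y^1-u)$. So $u$ lies on the segment $[x,y^1]$, and

$$x-u=\theta'(x-y^1),\qquad\theta'=\frac\theta{1+\theta}\in[\theta/2,\theta].$$

Apply (5) with $x^*=(x',P_{S_2}\bar w)$, where $x'\in S_1$. Since

$$\langle w-\bar w,w-P_{S_2}\bar w\rangle\ge r^2-2\delta r\ge\tfrac12r^2-2\ell^2,$$

we get

$$\theta'\langle x-y^1,x-x'\rangle+\tfrac12r^2\le2\ell^2\qquad\forall x'\in S_1. \tag{10}$$

For $x'=z^1$ this yields

$$\langle x-y^1,x-z^1\rangle\le4\ell R\le2R^2. \tag{11}$$

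Therefore $x$ is within $3R/2$ of $(y^1+z^1)/2$. It follows that $x$ and $u$ are within $2R$ of both $y^1$ and $z^1$. By (6), $s\le2R+2\delta\le3R$. Now (3) and (6) give

$$s\le\max\{\delta,\|x-u\|+r\}\le2\ell+r .$$

Take $x'=P_{S_1}x$ in (10). Then $\frac12r^2\le2\ell^2+2\ell s\le6\ell^2+2\ell r$, so $r\le6\ell$ and $s\le8\ell$. Since $z^1=P_{S_1}y^1$,

$$\langle y^1-z^1,x-z^1\rangle\le\langle y^1-z^1,x-P_{S_1}x\rangle\le8\ell R .$$

Adding (11), we find $\|x-z^1\|^2\le12\theta R^2$. Finally, $\|u-z^1\|\le\sqrt{12\theta}\,R+2\theta R\le5\sqrt\theta\,R$. ■

## 5. Rates of strong convergence

The first estimate does not use the error bound.

**Theorem 1.** Let $\alpha_n=3/(n+m)$, where $m\ge3/(1-q)$ is an integer. Then Algorithm 1 satisfies, for all $n\ge1$,

$$\mathbb E\|x_{n+1}-z\|^2\le\frac{3m^2R^2}{(n+m)^2}+\frac6{(n+m)^2}\sum_{k=m+1}^{n+m}k\,\Delta\Big(\frac3{\lambda k}\Big)+\frac{30\lambda^2\sigma^2n}{1-q}. \tag{12}$$

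**Proof.** Put $k=n+m$, $w_n=z_{\alpha_n/\lambda}$, $\Delta_n=\Delta(\alpha_n/\lambda)$ and $W_n=\mathbb E\,\xi_n(w_n)$. Young's inequality and Lemma 1 give

$$\xi_{n+1}(w_{n+1})\le\Big(1+\frac1k\Big)\xi_{n+1}(w_n)+\frac{k+1}{2k+1}(\Delta_n-\Delta_{n+1}).$$

Since $(1+1/k)(1-3/k)\le1-2/k$, Lemma 3 implies

$$W_{n+1}\le(1-2/k)W_n+\Delta_n-\Delta_{n+1}+2\omega .$$

For $U_n=W_n+\Delta_n$ this reads

$$k(k-1)U_{n+1}\le(k-1)(k-2)U_n+2(k-1)\Delta_n+2\omega k(k-1).$$

Summation gives

$$U_{n+1}\le\frac{m^2}{(n+m)^2}U_1+\frac2{(n+m)^2}\sum_{i=1}^n(i+m)\Delta_i+2\omega n .$$

We have $p_1=-\lambda\zeta_0$ and $\|x_1-w_1\|\le\|y-w_1\|$, so $U_1\le R^2+\omega/2$. Finally, $x_n-z=p_n+(v_n-w_n)+(w_n-z)$, and Lemma 1 gives $\mathbb E\|x_n-z\|^2\le3U_n$. This proves (12). ■

**Theorem 2.** Let the assumptions of Section 2 hold.

(a) Let $n\ge\max\{12\kappa T^2,\,180N_\sigma\}$. Algorithm 1 with $\alpha_i=3/(i+6)$ and $\lambda=3/(\mu n)$ gives $\mathbb E\|x_{n+1}-z\|^2\le(4\varepsilon)^2$. If $\sigma=0$, the same holds with $\lambda=1/(4L)$, which does not depend on $\varphi$, $R$ or $\varepsilon$.

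(b) For a minimization problem with $\sigma=0$, Algorithm 2 with $D=C$ and $\Lambda=L$ has error at most $6\varepsilon$ after at most $138\sqrt\kappa\,T$ calls.

(c) For a saddle point problem with $\sigma=0$, Algorithm 3 has error at most $9\varepsilon$ after $O(\kappa T\log T)$ calls, with an absolute constant.

**Proof.** (a) For both choices of $\lambda$ we have $q\le\frac12$ and $3/(\lambda\mu)\le n$. By Lemma 2, each summand in (12) is at most $2\varepsilon^2(n+6)$. Hence the three terms of (12) are at most $\varepsilon^2$, $12\varepsilon^2$ and $3\varepsilon^2$.

(b) Here $u^\eta=z_\eta$, and (9) follows from Lemmas 1 and 2. Apply Lemma 4, noting that $L/\mu=\kappa T^2$.

(c) If $d(a)\le R$, then (3) and (6) give $d(J_\nu a)\le\max\{\delta,d(a)/\sqrt2\}$. The error in computing $J_\nu a$ is less than $\delta/2$. By induction, $d(a_i)\le R$ and

$$d(a_{i+1})\le\max\{2\delta,\,0.96\,d(a_i)\}.$$

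So step 1 uses $O(\log T)$ values of $J_\nu$ and ends within $2\delta$ of $S$.

In step 2, Lemma 5 shows that the unconstrained minimizers lie in $D$ and satisfy (9). By (7), the gradient error times the diameter of $D$ is at most $\nu R^2/(4T^4)=\mu\varepsilon^2/4$. By Lemma 4, at most $138T$ values of $J_\nu$ give a point within $6\varepsilon$ of $z^1$. Step 3 is symmetric, so the total error is at most $6\sqrt2\,\varepsilon<9\varepsilon$.

Every anchor $a$ that occurs has $d(a)\le4R$. By (8), each value of $J_\nu$ costs $O(\kappa\log T)$ calls. ■

## 6. Lower bounds

We use chains of hidden directions, as introduced by Nemirovsky and Yudin [17]. The additional requirement here is that the operator obey a prescribed error bound while revealing the normal solution slowly.

Rescaling the variable and the operator does not change $T$, $\kappa$ or $N_\sigma$. So let $R=1$ and $L=6$. Then $\varphi(s)\le s/20$, $\nu\le1/20$, $\kappa=6/\nu$ and $\mu=\nu\varepsilon^2$. For an integer $M$, chosen below, put

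$$\ell=\frac{\varepsilon^2}8,\qquad\beta=\frac2{\varepsilon\sqrt M},\qquad h=\beta\ell=\frac\varepsilon{4\sqrt M},\qquad\tau=\frac h{2M}.$$

Note that $M\beta^2\ell=\frac12$. All the examples are unconstrained. In each of them we show that, at every point, the distance $s$ to the solution set and the residual $\rho$ satisfy

$$s\le\rho/\nu,\qquad s\le2\rho+4\ell. \tag{13}$$

This implies (2). Indeed, if $s\le\varepsilon^2$ then $\varphi(s)\le\nu s\le\rho$, and if $s\ge\varepsilon^2$ then $\rho\ge s/4\ge\varphi(s)$.

Write $u=(t,x)\in\mathbb R\times\mathbb R^M$, and take the anchor $(1,0)$. Let $\Pi_k$ set the coordinates $x_j$ with $j>k$ to zero. For $k\ge M$ it is the identity. The first two examples use

$$b_i=x_i+i\tau,\qquad V(u)=\max_{1\le i\le M}(\beta t-b_i)_+,\qquad Q=\{u:\ t\le\ell,\ x_i\ge-\tau\ \ \forall i\}.$$

Both have the form

$$Au=Bu+(u-P_Qu),\qquad Bu=(\beta\Sigma,-\pi),\qquad\pi=\pi(u)\in\mathbb R^M_+,\quad\Sigma=\sum_i\pi_i .$$

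**Example 1 (monotone operator).** Let $M=\lfloor2/(\nu\varepsilon^2)\rfloor$. Then $M\ge\kappa T^2/4$ and $2\nu\le\beta^2\le1$. Define

$$c_0=\beta t,\qquad c_i=\min\{c_{i-1},b_i\},\qquad\pi_i=c_{i-1}-c_i .$$

Then $\Sigma=V(u)$. Let $Z$ be the map on $\mathbb R\times\mathbb R^M$ that, for $i=1,\dots,M$ in turn, replaces the zeroth and $i$-th coordinates by their minimum and maximum. Each exchange has the form $2P-I$, with $P$ the projection onto a half-space. So $Z$ is nonexpansive, and

$$(I-Z)(\beta t,b)=(\Sigma,-\pi).$$

Thus $B$ is obtained from $I-Z$ by a shift and by composing on both sides with $\operatorname{diag}(\beta,1,\dots,1)$. Hence $B$ is monotone and $2$-Lipschitz, and $A$ is monotone and $3$-Lipschitz.

**Example 2 (gradient).** This example uses a smoothed maximum with staggered offsets, as in [18]. Let $M=\lfloor1/\sqrt{2\mu}\rfloor$. Then $M\ge1/(2\sqrt\mu)\ge\sqrt\kappa\,T/5$ and $\beta^2/(4M)\ge2\nu$. Let $Bu$ be the projection of $(t,b)$ onto the polytope

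$$\Big\{\Big(\beta\sum_i\pi_i,\,-\pi\Big):\ \pi\ge0,\ \sum_i\pi_i\le\tau/2\Big\}.$$

Both $B$ and $I-P_Q$ are $1$-Lipschitz gradients of convex functions. The optimality conditions of the projection give

$$\pi_i=(c-b_i)_+,\qquad c\le\beta t-\beta^2\Sigma, \tag{14}$$

for some number $c$, with equality if $\Sigma<\tau/2$. Hence $\pi=0$ when $V=0$. If $\Sigma<\tau/2$, then $\beta t-b_i\le\pi_i+\beta^2\Sigma$ for all $i$. So in every case $\Sigma\ge\min\{\tau/2,\,V/(1+\beta^2)\}$.

**Lemma 6.** In Examples 1 and 2:

(i) the inequalities (13) hold;

(ii) the origin is a solution, and all $x$-coordinates of the normal solution are at least $h/2$;

(iii) if $|x_j|\le\tau/4$ for all $j>k$, then $Bu=B\Pi_{k+1}u=\Pi_{k+1}Bu$.

**Proof.** (i) The vectors $Bu$ and $u-P_Qu$ both lie in $\mathbb R_+\times\mathbb R^M_-$. So each has norm at most $\rho=\|Au\|$, and $S=Q\cap\{V=0\}$.

Let $v=\min\{V(u)/\beta,\ell\}$. We claim that $\beta\Sigma\ge2\nu v$. In Example 1 this follows from $\beta^2\ge2\nu$. In Example 2 we have $\beta^2\ge8\nu$, and

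$$\beta\Sigma\ge\min\Big\{\frac{\beta^2}{4M},\frac{\beta^2}{1+\beta^2}\Big\}v\ge2\nu v .$$

The projection $P_Q$ can only lower $t$ and raise the $x_i$, and $V\le h$ on $Q$. Thus $V(P_Qu)\le\beta v$. Lowering the $t$-coordinate of $P_Qu$ by $v$ gives a solution. Therefore

$$s\le\rho+v\le\rho+\min\{\rho/(2\nu),\ell\},$$

which implies (13).

(ii) Clearly $0\in S$. For fixed $t\le\ell$, the solution nearest to $(1,0)$ has $x_i=(\beta t-i\tau)_+$. Half the derivative of $(1-t)^2+\sum_i(\beta t-i\tau)_+^2$ is at most $-(1-\ell)+M\beta^2\ell<0$. So the normal solution has $t=\ell$ and $x_i=h-i\tau\ge h/2$.

(iii) For $j>k+1$ we have $b_j\ge b_{k+1}+\tau/2$. In Example 1 this gives $\pi_j=0$, while $\pi_1,\dots,\pi_{k+1}$ do not involve the later coordinates.

In Example 2, (14) gives $c\le b_{k+1}+\tau/2$, so again $\pi_j=0$. The same holds at $\Pi_{k+1}u$. Both projections may therefore be taken onto the face $\{\pi_j=0,\ j>k+1\}$, and there they coincide. ■

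**Example 3 (saddle function).** Here a bilinear chain, as in [19], is placed inside an augmented Lagrangian [20]. Let $M=\lfloor1/(6\nu\varepsilon)\rfloor$ and $\theta=\beta/\sqrt M$. Then $M\ge\kappa T/48$ and $12\nu\le\theta\le16\nu<1$. With the convention $x_0=h$, define

$$Q'=\{u:\ t\le\ell,\ h\ge x_1\ge\dots\ge x_M\ge0\},$$

$$\mathcal Lu=\big(\theta(t-\ell),\,x_0-x_1,\,\dots,\,x_{M-1}-x_M\big),$$

$$K=\{\pi=(\pi_0,\dots,\pi_M):\ \|\pi\|\le\ell,\ \ 0\le\pi_i\le\pi_0/\sqrt M\ \text{ for }i\ge1\}.$$

For $w=(w_0,\dots,w_M)$ put

$$\Phi(u,w)=\max_{\pi\in K}\Big\{\langle\pi,\mathcal Lu\rangle-\frac\theta2\|\pi\|^2-\frac12\|\pi-w\|^2\Big\}+\frac12\operatorname{dist}(u,Q')^2 .$$

The expression in braces is affine in $u$ and jointly concave in $(\pi,w)$, so $\Phi$ is convex-concave. Let $E$ be the linear part of $\mathcal L$. Then

$$\pi=P_K\frac{w+\mathcal Lu}{1+\theta},\qquad A(u,w)=(E^*\pi,-\pi)+(u-P_{Q'}u,\ w).$$

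Since $\|E\|\le2$, the operator $A$ is $6$-Lipschitz. The anchor is $((1,0),0)$.

**Lemma 7.** In Example 3:

(i) the inequalities (13) hold;

(ii) the origin is a solution, and all $x$-coordinates of the normal solution equal $h$;

(iii) if $x_j=w_j=0$ for $j>k$, then both components of $A(u,w)$ vanish in the coordinates $j>k+1$.

**Proof.** (i) Let $S_1=\{u\in Q':x_M\ge\beta t\}$. For $u^*=(t^*,x^*)\in S_1$ and $\pi'\in K$,

$$\langle\pi',\mathcal Lu^*\rangle\le\pi_0'(\beta t^*-x^*_M)/\sqrt M\le0. \tag{15}$$

So $A$ vanishes on $S_1\times\{0\}$. We prove (13) with $s$ the distance to this set, which also shows that it equals $S$. Put

$$r=\operatorname{dist}(u,Q'),\quad a=\|\pi\|,\quad e=\|w-\pi\|\le\rho,\quad c=\min_{0\le i\le M}x_i,\quad v=\min\{(t-c/\beta)_+,\ell\}.$$

All $x$-coordinates of $P_{Q'}u$ are at least $c$. Otherwise, raising the smaller ones to $c$ would give a closer point of $Q'$. Hence lowering the $t$-coordinate of $P_{Q'}u$ by $v$ gives a point of $S_1$, and

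$$s\le r+v+a+e. \tag{16}$$

The optimality condition for $\pi$ is

$$\langle\mathcal Lu-\theta\pi+w-\pi,\ \pi'-\pi\rangle\le0\qquad\forall\pi'\in K. \tag{17}$$

Let $u^*=P_{S_1}u$. Using (15), and (17) with $\pi'=0$, we get

$$\rho s\ge\langle A(u,w),(u-u^*,w)\rangle\ge\langle\pi,\mathcal Lu\rangle+r^2+\langle w-\pi,w\rangle\ge\theta a^2+r^2+e^2. \tag{18}$$

Since $a,v\le\ell$, inequalities (16) and (18) give $s\le\sqrt{2\rho s}+2\ell\le s/2+\rho+2\ell$. This is the second inequality of (13).

For $0\le i\le M$ let $\psi_i=(1,M^{-1/2},\dots,M^{-1/2},0,\dots,0)$, with $i$ entries equal to $M^{-1/2}$. Then $\|\psi_i\|\le\sqrt2$ and $\langle\psi_i,\mathcal Lu\rangle=\theta(t-x_i/\beta)$. If $a<\ell$, adding a small positive multiple of $\psi_i$ to $\pi$ keeps it in $K$, so (17) gives

$$v\le\sqrt2\,(a+\rho/\theta).$$

If $a=\ell$, this inequality is trivial. Now (16), (18) and the Cauchy–Schwarz inequality yield

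$$s\le\sqrt{8\rho s/\theta}+\sqrt2\,\rho/\theta\le s/2+(4+\sqrt2)\rho/\theta .$$

Hence $s\le11\rho/\theta\le\rho/\nu$.

(ii) Clearly $0\in S$. For fixed $t\le\ell$ the nearest solution has $x_i=\beta t_+$. The function $(1-t)^2+M\beta^2t_+^2$ decreases on $t\le\ell$, so the normal solution has $t=\ell$.

(iii) Setting all coordinates beyond a given index to zero maps each of $Q'$ and $K$ into itself. So the projections onto these sets preserve a zero tail. The vector $w+\mathcal Lu$ vanishes beyond index $k+1$, and therefore so do $\pi$ and $E^*\pi$. ■

**Theorem 3.** Let $H$ be infinite-dimensional, and in the saddle point case let both factors be infinite-dimensional. Fix $y,L,R,\varphi,\sigma,\varepsilon$ as in Section 2, and a method that makes at most $n$ calls. In each case below there is a problem of the stated class with $C=H$, satisfying the assumptions of Section 2, and an admissible oracle, for which the output is farther than $\varepsilon/16$ from $P_Sy$ with probability at least $1/2$.

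(a) Monotone problems, randomized methods, $n\le\kappa T^2/100$.

(b) Minimization problems, randomized methods, $n\le\sqrt\kappa\,T/100$.

(c) Saddle point problems, deterministic methods, $n\le\kappa T/100$.

(d) Minimization problems, randomized methods, $\sigma>0$ and $n\le N_\sigma$.

In (a)–(c) the oracle is exact.

**Proof.** We may assume that the method makes exactly $n$ calls. We first treat (a), (b) and (d). In these cases the answer at $u$ will be $G(u,\chi)$, where $\chi\in\{0,1\}$ is drawn independently at each call.

In (a) and (b), take Examples 1 and 2, with $\chi\equiv1$ and $G(u,1)=Au$. Then $n\le M/2$.

In (d), take Example 2 and mask the new information at random, as in [21]. Let $k(u)$ be the largest $j$ with $|x_j|>\tau/4$, or $0$ if there is none. Put $\bar Bu=\Pi_0B\Pi_{k(u)}u$ and

$$G(u,\chi)=u-P_Qu+\bar Bu+\frac\chi p\,(Bu-\bar Bu),\qquad\mathbb P(\chi=1)=p=\min\Big\{1,\frac{\tau^2}{2\sigma^2}\Big\}.$$

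By Lemma 6(iii) and the Lipschitz property of $B$, the $t$-coordinate of $Bu-\bar Bu$ is at most $\tau/4$ in absolute value. Its $x$-part has norm at most $\tau/2$. So the oracle is unbiased, and its variance is at most $(1-p)\tau^2/(2p)\le\sigma^2$. Since $\tau^2=\varepsilon^2/(64M^3)$ and $\mu\ge1/(4M^2)$,

$$np\le\frac1{128\mu^2M^3}\le\frac M8 .$$

Let $k_i=\chi_1+\dots+\chi_i$ and $k_0=0$. In all three cases $\mathbb P(k_n\le M/2)\ge3/4$, in (d) by Markov's inequality. The map $I-P_Q$ acts coordinatewise and vanishes in every coordinate with $|x_j|\le\tau/4$. Together with Lemma 6(iii), this gives

$$G(u,\chi)=\Pi_{k+\chi}\,G(\Pi_{k+\chi}u,\chi)\qquad\text{if }|x_j|\le\tau/4\text{ for all }j>k. \tag{19}$$

Translate the space so that $y=e_0$ is a unit vector. For orthonormal $e_0,\dots,e_M$, let $Uq=(\langle q,e_j\rangle)_{j=0}^M$. We use the operator $U^*AU$ and the oracle $U^*G(Uq,\chi)$. This problem belongs to the same class as the example, satisfies (13), and has $d(y)\le1$. Its normal solution is the image under $U^*$ of the one in Lemma 6.

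To choose the $e_j$, consider a simulated run in which the $i$-th query $q_i$ receives the answer

$$U^*\Pi_{k_i}G(\Pi_{k_i}Uq_i,\chi_i).$$

This answer involves only the $e_j$ with $j\le k_i$. Denote the output by $q_{n+1}$. Once $e_0,\dots,e_{j-1}$ are fixed, the random vectors $q_i\mathbf 1\{k_{i-1}<j\}$, $i\le n+1$, are defined.

Take an infinite orthonormal sequence orthogonal to $e_0,\dots,e_{j-1}$. By Bessel's inequality, its inner products with these random vectors tend to zero for every outcome, and hence in probability. So we can select a member $e_j$ of the sequence with

$$\mathbb P\big(\exists\, i\le n+1:\ k_{i-1}<j,\ |\langle q_i,e_j\rangle|>\tau/4\big)\le\frac1{4M}.$$

Do this for $j=1,\dots,M$. With probability at least $1/2$, none of these events occurs and $k_n\le M/2$. In that case (19) shows, by induction on $i$, that the real run coincides with the simulated one. Moreover $|\langle q_{n+1},e_j\rangle|\le\tau/4\le h/8$ for all $j>M/2$. By Lemma 6(ii), the error is at least

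$$\frac{3h}8\sqrt{\frac M2}=\frac{3\varepsilon}{32\sqrt2}>\frac\varepsilon{16}.$$

For (c), embed Example 3 by orthonormal systems $(e_j)_{j=0}^M$ in $H_1$ and $(e_j')_{j=0}^M$ in $H_2$, with $y=(e_0,0)$. Here $n\le M/2$. After the $i$-th query, choose $e_i$ and $e_i'$ orthogonal to the earlier vectors of their systems and to the corresponding components of the first $i$ queries. At the end, choose the remaining vectors orthogonal to all queries and to the output.

The $i$-th query then has zero coordinates for $j\ge i$. By Lemma 7(iii), its answer involves only vectors already chosen, so the construction is consistent. The output has zero coordinates for $j>n$. By Lemma 7(ii), its error is at least $h\sqrt{M/2}>\varepsilon/16$. ■

**Remark 2.** A convex function is a saddle function that does not depend on the second variable. Therefore (d) applies to all three classes. Whenever $N_\sigma\ge\kappa T^2$, Algorithm 1 is optimal in each of them.

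**Remark 3.** In Example 1 the operator $B$ is $\frac12$-cocoercive and $I-P_Q$ is $1$-cocoercive. So $I-\frac23A$ is nonexpansive, and (a) also bounds the cost of finding the nearest fixed point of a nonexpansive map.

## 7. Conclusions

Theorems 2 and 3 determine the cost of approximating the normal solution, up to absolute factors in the accuracy and in the number of calls. With $\kappa$ the condition number at distance $\varepsilon^2/R$ from the solution set, the cost is

$$\kappa\,\frac{R^2}{\varepsilon^2}\ \ \text{(variational inequalities)},\qquad\kappa\,\frac R\varepsilon\ \ \text{(saddle points)},\qquad\sqrt\kappa\,\frac R\varepsilon\ \ \text{(minimization)}.$$

With noise, the cost for variational inequalities is $\kappa T^2+N_\sigma$. For fixed $\sigma>0$ and small $\varepsilon$, the term $N_\sigma$ governs all three classes. For $\varphi(s)=cs^{1/\gamma}$ we have $\kappa\asymp\varepsilon^{2-2/\gamma}$, which gives the table of Section 1. With exact values, a single run of the algorithm of [1] is optimal for variational inequalities for every modulus and every accuracy at once.

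The saddle point result is slightly less complete than the others. Its upper bound has an extra factor $\log(R/\varepsilon)$, and its lower bound covers only deterministic methods. All the lower bounds are worst-case statements in unrestricted dimension, and the hard problem depends on the method and on the accuracy. The complexity in a fixed finite dimension is not determined here.
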